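# A SHORT PROOF OF THE MAP THRESHOLDING PROPERTY FOR EXPONENTIAL POWER PRIORS WITH EXPONENT AT MOST ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leporini and Pesquet showed that, in Gaussian noise, an exponential power prior with exponent $\beta\in(0,1]$ makes the MAP estimate a thresholding rule. They determined its threshold, its jump and its behaviour at infinity. We obtain all three by comparing the estimate with two candidates, zero and the observation itself. The MAP criterion is never differentiated, and its stationary points play no role. The same argument covers every exponential power noise whose exponent exceeds $\beta$.

## 1 Introduction

Thresholding is a standard way of removing noise from wavelet coefficients [3]. In an orthonormal wavelet basis, the observations take the form

$$W_y(k)=W_x(k)+W_n(k),\qquad k\in\{1,\ldots,K\},$$

where the signal coefficients $W_x(k)$ and the noise coefficients $W_n(k)$ are all assumed independent. Leporini and Pesquet [6, Proposition 1] proved that, for Gaussian noise and an exponential power prior with exponent at most one, Maximum *A Posteriori* (MAP) estimation is a thresholding method. They also considered non-Gaussian noise, a subject pursued in [1].

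Their proof studies the roots of the stationarity equation. Later treatments also describe the nonzero estimate as a selected root of this equation [2, 8, 9, 10]. For the threshold alone, a shorter route is known: subtract the value of the criterion at zero and divide by the unknown. This is the approach of Huang *et al.* [4, Lemmas 3.1–3.3], the closest precedent for our proof. The resulting test for a zero estimate also appears in [5]. We borrow this comparison with zero. We also borrow a rescaling: scale invariance is recorded in [10, Lemma 3], and the ratio of estimate to observation is used in [9] to normalize the stationarity equation.

Our contribution is to show that the stationarity equation can be dropped from the whole theorem, including its two limits. After rescaling, the problem lives on $[0,1]$. Comparison with the left endpoint gives the threshold and the jump, and comparison with the right endpoint gives the behaviour at infinity. The proofs below use no result from the references.

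## 2 From MAP estimation to thresholding rules

As in [6, 7], let $W_x(k)$ follow the Exponential Power Distribution $\mathcal{EPD}(\alpha,\beta)$, whose density is proportional to $e^{-(|\cdot|/\alpha)^\beta}$. Suppose first that the noise is centred Gaussian with variance $\sigma^2$. Writing $w=W_y(k)$, a MAP estimate $\widehat w=\widehat W_x(k)$ is a global minimizer of

$$\mathcal F(\omega)=(w-\omega)^2+\kappa|\omega|^\beta,\qquad \kappa=\frac{2\sigma^2}{\alpha^\beta}. \tag{1}$$

All statements about $\widehat w$ hold for every choice of minimizer.

**Proposition 1** *Let $\alpha,\sigma>0$ and $\beta\in(0,1]$. Set*

$$\rho=\left(\frac{2\sigma^2(1-\beta)}{\alpha^\beta}\right)^{1/(2-\beta)},\qquad \chi=\frac{2-\beta}{2(1-\beta)}\,\rho,$$

*where $\chi$ takes its limiting value $\sigma^2/\alpha$ when $\beta=1$. Then:*

*(i) $\widehat w=0$ if $|w|<\chi$, and $\widehat w\neq0$ if $|w|>\chi$. At $w=\pm\chi$, the set of minimizers is $\{0,\pm\rho\}$, with matching signs.*

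*(ii) $\widehat w\to\pm\rho$ as $w\to\pm\chi$ with $|w|>\chi$.*

*(iii) $|w-\widehat w|\le\kappa|w|^{\beta-1}$ for $w\ne0$. Hence, as $|w|\to\infty$, we have $\widehat w/w\to1$, and also $\widehat w-w\to0$ if $\beta<1$.*

*Proof.* If $w=0$, then $\widehat w=0$. By symmetry we may therefore take $w>0$. The continuous function $\mathcal F$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[w,\infty)$, so its minimizers exist and lie in $[0,w]$. Thus $\widehat w=\hat t\,w$, where $\hat t$ minimizes over $[0,1]$ the function

$$C(t)=\frac{\mathcal F(tw)}{w^2}=(1-t)^2+\mu t^\beta=1+t^\beta\big(\mu-\varphi(t)\big). \tag{2}$$

Here $\mu=\kappa w^{\beta-2}$ and $\varphi(t)=t^{1-\beta}(2-t)$, with $0^0=1$. For $t>0$,

$$\varphi'(t)=(2-\beta)\,t^{-\beta}(\tau-t),\qquad \tau=\frac{2(1-\beta)}{2-\beta},$$

so $\tau$ is the only maximizer of the continuous function $\varphi$ on $[0,1]$. Note that $\rho=\tau\chi$. The number $\mu$ decreases strictly with $w$, and it equals $\varphi(\tau)$ at $w=\chi$. Indeed, $\kappa\chi^{\beta-2}=\tau^{2-\beta}/(1-\beta)=\varphi(\tau)$ if $\beta<1$, and $\kappa/\chi=2=\varphi(0)$ if $\beta=1$.

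*Comparison with $C(0)=1$.* If $w<\chi$, then $\mu>\varphi(\tau)$, and (2) gives $C(t)>1$ for all $t>0$. If $w=\chi$, then $C\ge1$, with equality exactly at $0$ and $\tau$. If $w>\chi$, then $\varphi(t)>\mu$ for some $t>0$. In this case $C(\hat t)<1$, so

$$\hat t>0\qquad\text{and}\qquad \mu<\varphi(\hat t)\le\varphi(\tau).$$

This proves (i). As $w\downarrow\chi$, we have $\mu\to\varphi(\tau)$, so every cluster point of $\hat t$ maximizes $\varphi$. Hence $\hat t\to\tau$ and $\widehat w\to\tau\chi=\rho$, which is (ii).

*Comparison with $C(1)=\mu$.* Since $\hat t^{\,\beta}\ge\hat t$, the inequality $C(\hat t)\le\mu$ gives

$$(1-\hat t)^2\le\mu(1-\hat t^{\,\beta})\le\mu(1-\hat t). \tag{3}$$

Thus $0\le1-\hat t\le\mu$. Multiplying by $w$ gives (iii). □

This is the whole of [6, Proposition 1], with two conventions made explicit. First, the equivalence "$\widehat w=0$ iff $|w|<\chi$" stated there needs care at $|w|=\chi$. For $\beta<1$ it holds when the tie is resolved in favour of the nonzero minimizer, whereas for $\beta=1$ the estimate at that point is zero. Second, (iii) gives the limit at infinity both as a ratio and, for $\beta<1$, as a difference. The latter is false for $\beta=1$, where completing the square in (2) yields the soft thresholding rule $\widehat w=\operatorname{sign}(w)\max(0,|w|-\sigma^2/\alpha)$.

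A proof through stationary points has to decide when $\mathcal F'$ vanishes, select the correct root, find where this root ties with zero, and follow it towards the threshold and towards infinity. All these steps have disappeared. For (i) alone, our argument is essentially that of [4] in another variable, and we claim no gain there. The saving lies in (ii) and (iii), which the three lemmas cited from [4] do not contain. The first is read off the inequality already obtained for (i), and the second is the single line (3).

The variable $t$ has a further advantage. The quotient in [4] separates the unknown from the observation by expanding a square, whereas (2) does so by homogeneity. Non-Gaussian noise therefore needs no separate method. Suppose that

$$W_x(k)\sim\mathcal{EPD}(\alpha_1,\beta),\qquad W_n(k)\sim\mathcal{EPD}(\alpha_2,p).$$

The criterion (1) then becomes

$$\mathcal F(\omega)=|w-\omega|^p+\kappa|\omega|^\beta,\qquad\kappa=\frac{\alpha_2^{p}}{\alpha_1^{\beta}}.$$

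**Proposition 2** *Let $\alpha_1,\alpha_2>0$, $\beta\in(0,1]$ and $p>\beta$. The function*

$$\varphi(t)=\frac{1-(1-t)^p}{t^\beta},$$

*extended by continuity at $0$, has a unique maximizer $\tau$ on $[0,1]$. Assertions (i) and (ii) of Proposition 1 hold with*

$$\chi=\left(\frac{\kappa}{\varphi(\tau)}\right)^{1/(p-\beta)},\qquad\rho=\tau\chi. \tag{4}$$

*If $p\le1$, the rule is hard thresholding: $\chi=\kappa^{1/(p-\beta)}$ and $\widehat w=w$ for $|w|>\chi$. If $p>1$, then $|w-\widehat w|\le(\kappa|w|^{\beta-1})^{1/(p-1)}$ for $w\neq0$.*

*Proof.* The continuous extension exists because $\varphi(t)\sim p\,t^{1-\beta}$ as $t\downarrow0$. As before, take $w>0$ and $\widehat w=\hat t\,w$ with $\hat t\in[0,1]$. With $\mu=\kappa w^{\beta-p}$, identity (2) becomes

$$C(t)=\frac{\mathcal F(tw)}{w^p}=(1-t)^p+\mu t^\beta=1+t^\beta\big(\mu-\varphi(t)\big).$$

Again $\mu$ decreases strictly with $w$ and equals $\max\varphi$ at $w=\chi$. Once $\tau$ is known to be unique, the comparison with $C(0)$ applies word for word and gives (i) and (ii).

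Let $p\le1$, so that $\beta<1$ and $(1-t)^p\ge1-t$. For $t<1$ we get $\varphi(t)\le t^{1-\beta}<1=\varphi(1)$, so $\tau=1$. If $w>\chi$, then $\mu<1$, and $C(t)\ge1-t+\mu t>C(1)$ for $t<1$. Hence $\widehat w=w$.

Let $p>1$. On $(0,1)$ we have $t^{\beta+1}\varphi'(t)=h(t)$, where

$$\begin{aligned}h(t)&=pt(1-t)^{p-1}-\beta\big(1-(1-t)^p\big),\\ h'(t)&=p(1-t)^{p-2}\big(1-\beta-(p-\beta)t\big).\end{aligned}$$

Moreover, $h(0)=0$ and $h(1)=-\beta$. If $\beta=1$, then $h<0$ on $(0,1)$ and $\tau=0$. If $\beta<1$, then $h$ strictly increases and afterwards strictly decreases. It therefore changes sign exactly once, from positive to negative, and this point is $\tau$. Finally, (3) becomes $(1-\hat t)^p\le\mu(1-\hat t)$. Thus $1-\hat t\le\mu^{1/(p-1)}$, and multiplying by $w$ gives the stated bound. □

Proposition 2 contains [6, Proposition 4], which asserts that a threshold exists and that the rule is hard thresholding for $p\le1$. The function $h$ is not needed for those two assertions, and serves only to identify the jump. We have not been able to consult the text of [1], and we claim no priority for the additional conclusions.

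## 3 A non-Gaussian example

Take $p=3$, $\beta=1/2$ and $\alpha_1=\alpha_2=1$. Then $\varphi(t)=\sqrt t\,(3-3t+t^2)$, whose derivative has the sign of $5t^2-9t+3$. Formula (4) gives

$$\tau=\frac{9-\sqrt{21}}{10},\qquad\chi=\varphi(\tau)^{-2/5}\approx0.917,\qquad\rho\approx0.405.$$

For these parameters, the stationary point analysis in the proof of [6, Proposition 4] yields a lower bound of about $0.805$ on the threshold.

## 4 Conclusion

For an exponential power prior with $\beta\in(0,1]$ and Gaussian noise, the threshold, jump and asymptotic behaviour of the MAP estimate follow from one identity and two endpoint comparisons. The same holds for exponential power noise with exponent $p>\beta$. In both cases, the maximum of a single function on $[0,1]$ fixes the threshold, and its maximizer is the ratio of the jump to the threshold.
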